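\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Nc}{\mathcal{N}}

\title{A short proof of Klaus's counterexample\\ for top trading cycles with identical houses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For housing markets with five agents and two types of identical houses, Klaus (2026) exhibits a rule that is \textsl{individually rational}, \textsl{Pareto efficient}, \textsl{group strategy-proof}, \textsl{non-bossy}, and \textsl{consistent}, and yet differs in welfare from every top trading cycles (TTC) rule with fixed tie-breaking, even on the problems with all five agents. We give a short, self-contained proof of this theorem for the same rule. The main observation is that the two incentive properties need no separate verification. With two types, they hold for each \textsl{consistent} rule under which an agent gives up his house only for a strictly better one. Two preference profiles then separate the rule from all TTC rules with fixed tie-breaking. We also show, without a computer, that a two-type population admits such a fixed-population counterexample exactly when it has at least three houses of one type and at least two of the other.
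\end{abstract}

\section{Introduction}

In the housing markets of \citet{ShapleyScarf1974}, Gale's top trading cycles (TTC) algorithm has two benchmark characterizations. When preferences are strict, \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{strategy-proofness} force the TTC outcome \citep{Ma1994}. When arbitrary indifferences are allowed, \textsl{individual rationality}, \textsl{weak Pareto efficiency}, \textsl{strategy-proofness}, \textsl{non-bossiness}, and \textsl{consistency} force a rule to agree in welfare with a TTC rule with fixed tie-breaking \citep{Ehlers2014}.

Between these two domains lies that of objective indifferences \citep{SandholtzTai2026}, on which the only ties are those between copies of the same type of house. \citet[Theorem~1]{Klaus2026} shows that both characterizations fail there. She changes a TTC rule at one preference profile of a market with five agents and two types. The resulting rule is \textsl{individually rational}, \textsl{Pareto efficient}, \textsl{group strategy-proof}, \textsl{non-bossy}, and \textsl{consistent}, but no fixed tie-breaking reproduces its welfare on the five-agent problems.

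Her proof has three parts. It first obtains the five properties for the underlying TTC rule from \citet[Theorems~1 and~2]{SandholtzTai2026} and \citet[Theorem~2]{Ehlers2014}. It then checks that each property survives the change, which for \textsl{group strategy-proofness} and \textsl{non-bossiness} takes a case analysis of the deviations to and from the exceptional profile. Finally, it recovers parts of two tie-breaking orders from two profiles and reaches a contradiction at a third. We know of no other proof.

We prove the same theorem, for the same rule, by means of two observations. First, with two types, the only possible lie is to reverse one's ranking. Suppose that a rule moves an agent only to a strictly better house. Then a liar who does not lose keeps his own house both before and after the lie. Once the liars are removed, the true and the reported problem are identical, so \textsl{consistency} implies that the lies changed nothing. This proves \textsl{group strategy-proofness} and \textsl{non-bossiness} together, and it replaces both the imported incentive theorems and the case analysis. Second, there are two profiles such that each TTC rule with fixed tie-breaking gives some agent a house of the scarcer type at both, whereas Klaus's rule gives the houses of that type to disjoint sets of agents. Hence, no tie-breaking order has to be recovered.

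Several ingredients are not ours, although we prove all that we use. Removing an agent in order to derive \textsl{non-bossiness} from \textsl{consistency} is a familiar argument in models where agents may leave with any allotment \citep[see][]{Thomson2016}. What we add is that, with two types, all liars are removable even though they may leave only with their endowments. The \textsl{consistency} of TTC is known \citep{Ehlers2014}. The test for \textsl{Pareto efficiency} in Lemma~\ref{lem:pe}, the pointing argument in Lemma~\ref{lem:ttc}(c), and the check of \textsl{consistency} at the exceptional profile come from \citet{Klaus2026}.

Section~\ref{sec:model} presents the model and three short lemmas, and Section~\ref{sec:cex} deduces the theorem. Section~\ref{sec:robust}, on which that proof does not depend, determines all two-type populations that admit a fixed-population counterexample.

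\section{Model}\label{sec:model}

We use the model and notation of \citet{Klaus2026}, and \emph{we assume throughout that there are two types of houses}, $a$ and $b$. Each agent $i$ of a finite \emph{population} $\Nc$ is endowed with a distinct house $h(i)$ of one of these types. For $N\subseteq\Nc$, let $H_N=\{h(i):i\in N\}$. A \emph{problem} $(N,R)$ consists of a non-empty set $N\subseteq\Nc$ and, for each $i\in N$, a complete and transitive preference $R_i$ over $H_N$ under which two houses are indifferent if and only if they have the same type. We write $P_i$ for the strict part of $R_i$. An agent's \emph{preferred type} is the type of his best houses in $H_N$.

A \emph{matching} is a bijection $\mu:N\to H_N$. Its \emph{trading cycles} are the cycles of the permutation that sends each agent $i$ to the owner of $\mu(i)$. A \emph{rule} $f$ selects a matching $f(N,R)$ at each problem, and $f_i(N,R)$ is the house it gives to agent $i$. Two matchings are \emph{welfare equivalent} if each agent obtains the same type at both. For rules $f$ and $g$, the restrictions $f(\Nc,\cdot)$ and $g(\Nc,\cdot)$ are \emph{welfare equivalent} if $f(\Nc,R)$ and $g(\Nc,R)$ are welfare equivalent for each $R$. The rules themselves are \emph{welfare equivalent} if their matchings are welfare equivalent at all problems.

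\subsection*{Properties}

In the following definitions, each requirement is imposed at every problem $(N,R)$.

\begin{definition}[Individual rationality and strong individual rationality]
A rule $f$ is \emph{individually rational} if $f_i(N,R)\,R_i\,h(i)$ for each $i\in N$. It is \emph{strongly individually rational} if, for each $i\in N$, either $f_i(N,R)=h(i)$ or $f_i(N,R)\,P_i\,h(i)$.
\end{definition}

The strong version, which appears for instance in \citet{Aziz2016}, adds to \textsl{individual rationality} that an agent who obtains his own type obtains his own house.

\begin{definition}[Pareto efficiency]
A matching is \emph{Pareto efficient} at $(N,R)$ if no matching is at least as good for all agents in $N$ and strictly better for one of them. A rule is \emph{Pareto efficient} if it selects only such matchings.
\end{definition}

\begin{definition}[Group strategy-proofness]
A rule $f$ is \emph{group strategy-proof} if there are no $S\subseteq N$ and no problem $(N,R')$ with $R'_{-S}=R_{-S}$ such that $f_i(N,R')\,R_i\,f_i(N,R)$ for each $i\in S$, with strict preference for some $i\in S$.
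\end{definition}

\begin{definition}[Non-bossiness]
A rule $f$ is \emph{non-bossy} if, for each $i\in N$ and each problem $(N,R')$ with $R'_{-i}=R_{-i}$, the equality $f_i(N,R')=f_i(N,R)$ implies $f(N,R')=f(N,R)$.
\end{definition}

For $\emptyset\neq S\subsetneq N$, the \emph{reduced problem} $(N\setminus S,R|_{N\setminus S})$ arises by deleting the agents in $S$ and their endowments and restricting the other agents' preferences to the houses that are left.

\begin{definition}[Consistency]
A rule $f$ is \emph{consistent} if, whenever $\emptyset\neq S\subsetneq N$ and $\{f_i(N,R):i\in S\}=H_S$, we have $f_j(N\setminus S,R|_{N\setminus S})=f_j(N,R)$ for each $j\in N\setminus S$.
\end{definition}

The groups $S$ to which this requirement applies are unions of trading cycles of $f(N,R)$. The next lemma is the main step of our proof.

\begin{lemma}[Consistency and incentives]\label{lem:key}
With two types, each \textsl{strongly individually rational} and \textsl{consistent} rule is \textsl{group strategy-proof} and \textsl{non-bossy}.
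\end{lemma}

\begin{proof}
Let $f$ be such a rule, let $\mu=f(N,R)$ and $\mu'=f(N,R')$, and let $D=\{i\in N:R'_i\neq R_i\}$. Suppose that $\mu'(i)\,R_i\,\mu(i)$ for each $i\in D$. A violation of either property would be a situation of this kind with $\mu'\neq\mu$, so it suffices to show that $\mu'=\mu$.

Let $i\in D$. As there are two types, $R'_i$ is the reverse of $R_i$. Thus, \textsl{individual rationality} at $R'$, our supposition, and \textsl{individual rationality} at $R$ give, in this order,
\[
h(i)\;R_i\;\mu'(i)\;R_i\;\mu(i)\;R_i\;h(i).
\]
These houses therefore all have the same type, and \textsl{strong individual rationality} yields $\mu'(i)=\mu(i)=h(i)$. If $D=\emptyset$ or $D=N$, we are done. Otherwise, \textsl{consistency} applies to the group $D$ at both problems. The two reduced problems are the same, so $\mu'$ and $\mu$ also agree on $N\setminus D$.
\end{proof}

Call an agent \emph{disappointed} at a matching if he does not obtain his preferred type.

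\begin{lemma}[A test for Pareto efficiency]\label{lem:pe}
With two types, a matching is \textsl{Pareto efficient} if no two disappointed agents prefer different types.
\end{lemma}

\begin{proof}
Say that no disappointed agent prefers type $a$. Then all agents who obtain type $b$ prefer it. A matching that hurts nobody must again give the houses of type $b$ to these agents, and so it changes nobody's welfare.
\end{proof}

\subsection*{TTC rules with fixed tie-breaking}

A \emph{tie-breaking structure} $\succ$ lists a linear order $\succ_i$ over $\Nc$ for each agent $i$, who need not rank himself first. At a problem $(N,R)$, agent $i$'s \emph{strict ranking} refines $R_i$ by ordering the houses of each type as $\succ_i$ orders their owners. The rule $\varphi^\succ$ runs the TTC algorithm on these rankings. In each step, every agent still present points to his highest-ranked house still present, and every such house points to its owner. All agents on cycles then leave with the houses to which they point. Note that a house and its owner always leave in the same step.

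\begin{lemma}[Three facts about TTC]\label{lem:ttc}
With two types, the following hold for each tie-breaking structure $\succ$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The rule $\varphi^\succ$ is \textsl{consistent}.
\item If all agents rank themselves first, then $\varphi^\succ$ is \textsl{strongly individually rational} and \textsl{Pareto efficient}.
\item Let $i\in\Nc$, and let $x$ be the $\succ_i$-highest owner of a house of the type that $i$ does not own. If $i$ and $x$ prefer each other's types at $(\Nc,R)$, then $x$ obtains his preferred type at $\varphi^\succ(\Nc,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu$ be the outcome at $(N,R)$, and let $\nu$ be the outcome after a union $S$ of trading cycles of $\mu$ is deleted. We show, by induction on the step at which it leaves in the original run, that each trading cycle $C$ of $\mu$ outside $S$ is a trading cycle of $\nu$. Consider the first step of the reduced run in which a member $i$ of $C$ leaves. Since $\mu(i)$ is still present, $i$ does not rank $\nu(i)$ below $\mu(i)$. Each house in $H_{N\setminus S}$ that he ranks above $\mu(i)$ belongs to an earlier cycle of $\mu$, so by the induction hypothesis $\nu$ gives it to someone else. Hence, $\nu(i)=\mu(i)$, and the next member of $C$, who owns this house, leaves in the same step. Repeating the argument around $C$ completes the induction.\smallskip

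\noindent(b) An agent's own house is present when he leaves, and he ranks it first within its type. This gives \textsl{strong individual rationality}. If two disappointed agents preferred different types, then each would prefer the house that the other obtains. One of them leaves no later than the other, and he would not be pointing to his highest-ranked house when he leaves. Thus, Lemma~\ref{lem:pe} applies.\smallskip

\noindent(c) While both agents are present, $i$ points to $h(x)$, so $i$ cannot leave earlier than $x$. Hence, $h(i)$, which has the preferred type of $x$, is present in the step in which $x$ leaves.
\end{proof}

\section{A short proof of the five-agent counterexample}\label{sec:cex}

We first recall the rule of \citet{Klaus2026}. The population is $\Nc=\{1,\ldots,5\}$. Houses $h(1),h(2),h(3)$ have type $a$, and houses $h(4),h(5)$ have type $b$. Fix any tie-breaking structure $\succ$ in which all agents rank themselves first and
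\[
4\succ_1 5,\qquad 4\succ_2 5,\qquad 5\succ_3 4,\qquad 1\succ_4 3\succ_4 2,\qquad 1\succ_5 2\succ_5 3.
\]
At the profile $R^*$, all five agents prefer the type they do not own. The rule $\psi$ equals $\varphi^\succ$ at every problem other than $(\Nc,R^*)$. There it selects the matching $\mu^*$ with trading cycles
\begin{equation}\label{eq:cycles}
1\to h(1)\to 1\qquad\text{and}\qquad 2\to h(4)\to 4\to h(3)\to 3\to h(5)\to 5\to h(2)\to 2,
\end{equation}
where each agent is followed by the house he obtains.

\begin{theorem}[{\citealp[Theorem~1]{Klaus2026}}]\label{thm:main}
For this population of five agents with two types, $\psi$ is \textsl{individually rational}, \textsl{Pareto efficient}, \textsl{group strategy-proof}, \textsl{non-bossy}, and \textsl{consistent}. There is no tie-breaking structure $\succ'$ for which $\psi(\Nc,\cdot)$ and $\varphi^{\succ'}(\Nc,\cdot)$ are welfare equivalent, and hence none for which $\psi$ and $\varphi^{\succ'}$ are welfare equivalent.
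\end{theorem}

\begin{proof}
\emph{Individual rationality and Pareto efficiency.} At $\mu^*$, agent $1$ keeps his house and is the only disappointed agent, and all other agents strictly gain. By Lemmas~\ref{lem:pe} and~\ref{lem:ttc}(b), $\psi$ is \textsl{strongly individually rational} and \textsl{Pareto efficient}.\smallskip

\noindent\emph{Consistency.} At all reduced problems, $\psi$ equals $\varphi^\succ$. By Lemma~\ref{lem:ttc}(a), we therefore need only delete one of the two cycles in \eqref{eq:cycles} from $(\Nc,R^*)$. Without the long cycle, agent $1$ is alone and keeps his house. Without agent $1$, agents $2,4,3,5$ point to $h(4),h(3),h(5),h(2)$, respectively, which is the long cycle.\smallskip

\noindent\emph{Group strategy-proofness and non-bossiness.} Both now follow from Lemma~\ref{lem:key}.\smallskip

\noindent\emph{No welfare equivalence.} Let $R^5$ arise from $R^*$ by reversing the preference of agent $5$. At $R^5$, agents $1$ and $4$ swap and agent $5$ keeps his house in the first step of the algorithm for $\succ$. Thus, $\psi$ gives the houses of type $b$ to $\{1,5\}$ at $R^5$ and to $\{2,3\}$ at $R^*$, and nobody obtains type $b$ at both profiles. Under any $\varphi^{\succ'}$, however, the $\succ'_4$-highest agent in $\{1,2,3\}$ obtains type $b$ at both profiles, by Lemma~\ref{lem:ttc}(c) with $i=4$.
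\end{proof}

\section{Robustness and conclusion}\label{sec:robust}

\citet[Appendix~C]{Klaus2026} uses a computer to show that, with two types, the population above is the only one with at most five agents that admits a fixed-population counterexample, up to relabeling. The lemmas of Section~\ref{sec:model} settle all two-type populations by hand. The rule in part (a) below is defined without the TTC algorithm. It puts all agents who trade on one cycle, so that \textsl{consistency} cannot separate them. This device is that of \citet{Klaus2026}, who notes its earlier use by \citet[Section~5.4]{Ehlers2014}.

\begin{proposition}[All two-type populations]\label{prop:all}
Let $\Nc$ consist of $p$ owners of type $a$ and $q$ owners of type $b$, where $p\geq q\geq 1$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $p\geq 3$ and $q\geq 2$, then there is a rule $f$ with the five properties of Theorem~\ref{thm:main} such that $f(\Nc,\cdot)$ is welfare equivalent to no $\varphi^\succ(\Nc,\cdot)$.
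\item If $q=1$ or $p=q=2$, then for each \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{group strategy-proof} rule $f$, $f(\Nc,\cdot)$ is welfare equivalent to some $\varphi^\succ(\Nc,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A=\{1,\ldots,p\}$ be the owners of type $a$, and let $p+1,\ldots,p+q$ be the owners of type $b$. At a problem $(N,R)$, let $X$ be the set of agents in $N\cap A$ who prefer type $b$, let $Y$ be the set of agents in $N\setminus A$ who prefer type $a$, and let $k=\min\{|X|,|Y|\}$. Both sets are empty if only one type is present.\smallskip

\noindent(a) If $k=0$, select nobody. If $k=1$, select the lowest-numbered member of each of $X$ and $Y$. If $k\geq 2$, select the $k$ highest-numbered members of each. Let $x_1<\cdots<x_k$ and $y_1<\cdots<y_k$ be the agents selected from $X$ and $Y$. The rule $f$ gives $h(y_l)$ to $x_l$ and $h(x_{l+1})$ to $y_l$, where $x_{k+1}=x_1$, and lets all other agents keep their houses.

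This rule is \textsl{strongly individually rational}. Since all of $X$ or all of $Y$ is selected, it is \textsl{Pareto efficient} by Lemma~\ref{lem:pe}. For \textsl{consistency}, note that a union of trading cycles contains either all selected agents or none. If all are deleted, which includes the case $k=0$, then $X$ or $Y$ is empty at the reduced problem, and the remaining agents again keep their houses. If $k\geq1$ and none is deleted, then $k$ and the selection do not change. Hence, $f$ is \textsl{consistent}, and Lemma~\ref{lem:key} gives the last two properties.

Now let $N=\Nc$ and $X=A$. The members of $A$ who obtain type $b$ are $\{1\}$ if $Y=\{p+1\}$ and $\{p-1,p\}$ if $Y=\{p+1,p+2\}$. Since $p\geq3$, these sets are disjoint. By Lemma~\ref{lem:ttc}(c) with $i=p+1$, this happens under no $\varphi^\succ$.\smallskip

\noindent(b) Let $N=\Nc$, and consider only structures $\succ$ in which all agents rank themselves first. By Lemma~\ref{lem:ttc}(b), $\varphi^\succ$, like $f$, is \textsl{individually rational} and \textsl{Pareto efficient}. Under either rule, the first property allows only members of $X\cup Y$ to change type, and equally many do so in $X$ and in $Y$. By the second property, this common number is $k$. Thus, the two rules agree in welfare whenever $k=0$ or $|X|=|Y|$.

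If $p=q=2$, then four profiles remain, one for each agent $i$. At the profile for $i$, one of $X$ and $Y$ is $\{i\}$ and the other has two members. Exactly one of these two changes type under $f$; let $\succ_i$ rank him above the other. By Lemma~\ref{lem:ttc}(c), he is also the one who changes type under $\varphi^\succ$.

If $q=1$, let $j=p+1$. For non-empty $X\subseteq A$, let $c(X)\in X$ be the agent to whom $f$ gives $h(j)$ when $Y=\{j\}$. Then
\begin{equation}\label{eq:choice}
c(X)\in X'\subseteq X\quad\text{implies}\quad c(X')=c(X).
\end{equation}
Otherwise, the agents in $X\setminus X'$ could report that they prefer type $a$, which they obtain in any case, and thereby benefit $c(X')$, contrary to \textsl{group strategy-proofness}. Define $z_l=c(A\setminus\{z_1,\ldots,z_{l-1}\})$ for $l=1,\ldots,p$. By \eqref{eq:choice}, $c(X)$ is the first member of $X$ in the list $z_1,\ldots,z_p$. Let $\succ_j$ order $A$ by this list. Under $\varphi^\succ$, the agents in $A\setminus X$ leave with their own houses in the first step, and those in $X$ point to $h(j)$ while $j$ is present. Hence, when $Y=\{j\}$, agent $j$ swaps with the first member of $X$, who is $c(X)$.
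\end{proof}

\subsection*{Concluding remarks}

Lemma~\ref{lem:key} explains why the incentive properties cannot rescue the characterizations of \citet{Ma1994} and \citet{Ehlers2014} when there are two types: they exclude no rule that is already \textsl{strongly individually rational} and \textsl{consistent}. The argument relies on every misreport being a reversal, and we make no such claim for three or more types. Nor do we address the problem, raised by \citet{SandholtzTai2026}, of characterizing TTC rules with fixed tie-breaking under objective indifferences.

\end{document}
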